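\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Linear Convergence of Unfolded ISTA\\ beyond the Square-Root Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu, Wang and Yin proved that unfolded ISTA with coupled weights (LISTA-CP) converges linearly on $s$-sparse signals when $s<(1+1/\tilde\mu)/2$, where $\tilde\mu$ is the generalized coherence of the $m\times n$ dictionary. For $n\ge 2m$ this forces $s=O(\sqrt m)$. We prove that, for every such dictionary, the same architecture converges linearly up to sparsity of order $1/(\tilde\mu^2\log^4 n)$, with high probability over a random support and random signs. The magnitudes are arbitrary, every layer reduces the error bound by a factor of at least four, and no layer produces a false positive. The exponent of $\tilde\mu$ is optimal, and an exceptional set of signals is unavoidable. For tight frames, the error under Gaussian noise is within logarithmic factors of the oracle error. The proof perturbs the step sizes slightly and shows that, conditionally on the nonlinear part of the computation, the signs are controlled by a high-temperature Ising model.
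\end{abstract}

\section{Introduction}

We consider the estimation of a vector $x^*\in\R^n$ with at most $s$ non-zero entries from
\begin{equation}
b=Ax^*+\varepsilon ,
\end{equation}
where $A\in\R^{m\times n}$ has unit-norm columns $A_i$, $m<n$, and $\varepsilon$ is noise. ISTA \cite{ddd} alternates a gradient step with the entrywise soft-thresholding map $\eta_\theta(z)=\mathrm{sign}(z)(|z|-\theta)_+$. Learned ISTA (LISTA) \cite{gregor} turns its iterations into layers with free parameters. We study the coupled form LISTA-CP of Chen, Liu, Wang and Yin \cite{chen18}:
\begin{equation}\label{eq:cp}
x^{k+1}=\eta_{\theta^k}\Big(x^k+(W^k)^T(b-Ax^k)\Big),\qquad x^0=0 .
\end{equation}
Its theory is expressed through the generalized coherence
\begin{equation}\label{eq:mu}
\tilde\mu=\min\Big\{\max_{i\ne j}|W_i^TA_j|\ :\ W\in\R^{m\times n},\ W_i^TA_i=1\ \text{for all } i\Big\},
\end{equation}
the value of a feasible and bounded linear program. The main theorem of \cite{chen18} (Theorem 2 there) gives, for $s<(1+1/\tilde\mu)/2$, parameters such that
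\begin{equation}\label{eq:old}
\|x^k-x^*\|_2\le sB\big((2s-1)\tilde\mu\big)^k+\frac{2sC_W}{1-(2s-1)\tilde\mu}\,\sigma
\end{equation}
whenever $\|x^*\|_0\le s$, $\|x^*\|_\infty\le B$ and $\|\varepsilon\|_1\le\sigma$. Here $C_W=\max_{i,j}|W_{ij}|$ for the weight $W$ in use.

An $n\times n$ matrix of rank at most $m$ with unit diagonal has squared Frobenius norm at least $n^2/m$. Hence $\tilde\mu^2\ge 1/m-1/n$, and for $n\ge 2m$ the bound \eqref{eq:old} covers only $s=O(\sqrt m)$. This restriction is known as the square-root bottleneck.

\subsection{Related Works}

The analysis of \cite{chen18} has been extended to analytic weights \cite{alista}, gates \cite{gated} and homotopy networks \cite{zarka}. Momentum and instance-dependent parameters give faster, even superlinear, convergence \cite{hyper}. These guarantees all require the product of sparsity and coherence to be $O(1)$. So do the earlier coherence analyses of thresholding \cite{maleki,jiao}. We take from \cite{jiao,chen18,zarka} the induction that uses decreasing thresholds to exclude false positives.

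Thresholding iterations also converge linearly under restricted isometry or restricted eigenvalue conditions \cite{iht,xiao,ait}. These allow nearly linear sparsity for random matrices. However, a maximally incoherent dictionary can violate them already at order $2\sqrt m$ (Section~\ref{sec:ex}).

The closest results for fixed dictionaries concern random supports and random signs. Tropp \cite{tropp} and Cand\`es and Plan \cite{cp} analyzed $\ell_1$ minimization in this model up to $s$ of order $n/(\|A\|_2^2\log n)$, under coherence conditions. They lose fewer logarithms than we do, but they describe the minimizer and not the depth needed to compute it. The same is true of the recent result \cite{chen26} for randomly subsampled unitary matrices. The known guarantees for one-step thresholding need comparable magnitudes \cite{sv,rs}, and those for orthogonal matching pursuit need decaying magnitudes \cite{schnass,rs}. Universality results such as \cite{dudeja} describe a fixed number of iterations in a high-dimensional limit.

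\subsection{Motivations and Contributions}

Three questions guide this paper.
\begin{itemize}
\item LISTA is trained for a distribution of signals. Does the bottleneck persist if a small fraction of that distribution may be lost?
\item Beyond the bottleneck, can every layer still gain a constant factor, whatever the magnitudes of the entries?
\item Can the noise term in \eqref{eq:old} be reduced when the noise is random?
\end{itemize}

\textbf{Our Contributions:} we answer these questions without changing the architecture \eqref{eq:cp}.
\begin{itemize}
\item We construct weights that are well conditioned on most supports, using only $\tilde\mu$. No bound on $\|A\|_2$ is assumed (Theorem~\ref{th:w}).
\item We raise the admissible sparsity from order $1/\tilde\mu$ to order $1/(\tilde\mu^2\log^4 n)$, with an entrywise error bound valid at all layers simultaneously (Theorem~\ref{th:main}). To our knowledge, no comparable guarantee was available for LISTA or for iterative soft thresholding.
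\item For tight frames we obtain a nearly oracle noise term. The same network keeps a worst-case guarantee at sparsity proportional to the inverse coherence (Theorem~\ref{th:frame}).
\end{itemize}

\section{Algorithm Description}

We first choose one base matrix $W$ and then rescale its columns in each layer. Throughout, $\delta\in(0,1)$ is a failure probability and
\[
L=\log(2n/\delta)>1 .
\]

\subsection{Signal Model and Base Weights}

\begin{assume}[Random signs]\label{as:sign}
The signal vanishes outside a set $S$ of size $s$, and $x_i^*=\xi_ia_i$ with $0\le a_i\le B$ for $i\in S$. The noise is $\varepsilon=\varepsilon'+\varepsilon''$, where $\|\varepsilon'\|_1\le\sigma$ and $\varepsilon''_j=\zeta_jd_j$ with $0\le d_j\le\tau$. Given $(S,a,d)$, the signs $\xi_i,\zeta_j$ are independent and uniform on $\{\pm1\}$.
\end{assume}

\begin{assume}[Random support]\label{as:supp}
The set $S$ is uniform among the $s$-subsets of $\{1,\dots,n\}$.
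\end{assume}

The magnitudes may depend on $S$ and on each other, and they may be zero. The term $\varepsilon'$ is adversarial: it may depend on the signal and on the network. Taking $\tau=0$ gives the noise model of \cite{chen18}.

For a matrix $M$ with $n$ rows, define
\[
\|M\|_S=\max\Big\{\|M(S,:)\|_2,\ \max_{1\le j\le n}\|M(j,:)\|_2\Big\},
\]
where $M(S,:)$ consists of the rows indexed by $S$. Column submatrices are written $M(:,S)$.

\begin{theorem}[Base weights]\label{th:w}
Let $\nu\ge n^{-1/2}$, and let $\widetilde W$ satisfy $\widetilde W_i^TA_i=1$ and $|\widetilde W_i^TA_j|\le\nu$ for $i\ne j$. There is $W\in\R^{m\times n}$ such that, under Assumption~\ref{as:supp}, the matrix $H=I-W^TA$ satisfies
\begin{equation}\label{eq:goodS}
\|H(:,S)\|_S\le100\,\nu\sqrt{sL}
\end{equation}
with probability at least $1-\delta/2$. If $\|\widetilde W^TA\|_2\le\nu n\sqrt{L/s}$, one can take $W=\widetilde W$.
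\end{theorem}

The matrix $W$ is obtained by deleting the large singular values of $\widetilde W^TA$. The proofs of all three theorems are in the supplementary material.

\subsection{LISTA-CP with Dithered Step Sizes}\label{sec:dither}

Fix a contraction factor $\rho\in(0,1/4]$ and set
\begin{equation}\label{eq:const}
r=\frac{\rho}{32},\qquad \kappa=\frac{r}{4\sqrt L},\qquad T=\lceil L\rceil,\qquad \beta=\frac{10^{-6}\rho}{L^{3/2}} .
\end{equation}
Let $f$ be the probability density
\begin{equation}\label{eq:f}
f(g)=\frac1{Zg}\exp\Big(-\frac{(g-1)^2}{2\kappa^2}\Big),\qquad 1-r\le g\le1+r,
\end{equation}
where $Z$ is the normalizing constant. Draw independent step sizes $\gamma_i^k$, for $1\le i\le n$ and $0\le k<T$, so that $1/\gamma_i^k$ has density $f$. Extend them periodically in $k$ with period $T$. The parameters are
\begin{equation}\label{eq:par}
W^k=W\diag(\gamma_1^k,\dots,\gamma_n^k),\qquad \theta^k=2B\rho^{k+1}.
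\end{equation}
All step sizes lie within one percent of $1$.

With noise, we stop at a suitable depth. Given an upper bound $\omega$ for $\|W^T\|_S$, put
\begin{equation}\label{eq:lambda}
\lambda=\max\Big\{16(1+2\rho\beta\sqrt s)\,C_W\sigma,\ \frac{\omega\tau}{\beta}\Big\},\qquad
K=\min\{k\ge0:2B\rho^{k+1}<\lambda\}.
\end{equation}
Layers $k<K$ use \eqref{eq:par}. Layers $k\ge K$ have zero weight and zero threshold, so they are the identity. Without noise, $K=\infty$.

\section{Convergence Analysis}

\begin{theorem}[Convergence of LISTA-CP beyond the bottleneck]\label{th:main}
Let $\nu=\max\{\tilde\mu,n^{-1/2}\}$ and suppose that
\begin{equation}\label{eq:cond}
10^4\,L\,(s\nu^2)^{1/4}\le\rho\le\tfrac14 .
\end{equation}
Take $W$ from Theorem~\ref{th:w} and $\omega=\|W\|_2$. For every distribution satisfying Assumptions~\ref{as:sign} and~\ref{as:supp}, there is a deterministic choice of the step sizes such that, with probability at least $1-\delta$,
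\begin{equation}\label{eq:main}
\supp(x^k)\subseteq\supp(x^*),\qquad
\|x^k-x^*\|_\infty\le\max\Big\{4B\rho^k,\ \frac{2\lambda}{\rho}\Big\}
\end{equation}
for all $k\ge0$ and all admissible $\varepsilon'$. In particular,
\begin{equation}\label{eq:l2}
\|x^k-x^*\|_2\le4\sqrt s\,B\exp(-ck)+C\sigma+C'\tau,
\end{equation}
where $c=\log(1/\rho)\ge\log4$, $\ C=32\sqrt s\,(\rho^{-1}+2\beta\sqrt s)\,C_W$ and $C'=2\sqrt s\,\omega/(\rho\beta)$.

The same conclusion holds for the random step sizes of Section~\ref{sec:dither}, with the probability taken over them as well.
\end{theorem}

If $n\ge2m$, then $\nu=\tilde\mu$. With $\delta=1/n$ and $\rho=1/4$, condition \eqref{eq:cond} holds for
\[
s\le\frac{c_0}{\tilde\mu^2\log^4n},
\]
where $c_0>0$ is an absolute constant. For $\tilde\mu=O(m^{-1/2})$, the admissible sparsity thus grows from order $\sqrt m$ to order $m/\log^4n$. If also $n$ is polynomial in $m$ and $s\le m^{1-t}$ for a fixed $t>0$, we may take $\rho=O(m^{-t/4}\log m)$. A bounded number of layers then reaches any prescribed inverse-polynomial accuracy in the noiseless case.

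\textbf{Discussion:} The threshold must dominate the interference $H(x^k-x^*)$. The proof of \eqref{eq:old} bounds each entry of this vector by a sum of $s$ absolute values. Random signs suggest that $\sqrt s$ should replace $s$. The obstacle is that $x^k$ is a nonlinear function of those same signs.

Since $\rho\le1/4$, each coordinate is close to the threshold in at most one layer. We use its step size in that layer to change variables to its signed pre-activation. Once these pre-activations are fixed, the network is linear in the signs. The signs are then dependent, but the factor $1/g$ in \eqref{eq:f} cancels the Jacobian, so that their weight is the exponential of a small quadratic form. Such an Ising measure is subgaussian.

Dithering is classical in quantization \cite{gray}, and a related change of variables underlies estimator augmentation for the LASSO \cite{zhou}. Our Ising estimate uses the Gaussian decomposition of Bauerschmidt and Bodineau \cite{bb}.

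\begin{theorem}[Tight frames]\label{th:frame}
Let $AA^T=(n/m)I$ and $\mu=\max_{i\ne j}|A_i^TA_j|$. Suppose that \eqref{eq:cond} holds with $\nu=\max\{\mu,n^{-1/2}\}$. Then the conclusions of Theorem~\ref{th:main} hold with $W=A$ and $\omega=2$.

The same network satisfies \eqref{eq:main} for every pair $(x^*,\varepsilon)$ with $\|x^*\|_0\le\rho/(32\mu)$, $\|x^*\|_\infty\le B$ and $\|\varepsilon\|_1\le\sigma$.
\end{theorem}

Consider noise $\varepsilon\sim N(0,\varsigma^2I)$, independent of the signal. With probability at least $1-\delta$, its entries are bounded by $\tau=\varsigma\sqrt{2L}$. Conditioning on this event preserves both assumptions. With $\sigma=0$ and $\rho=1/4$, Theorem~\ref{th:frame} gives the final error
\[
\|x^K-x^*\|_2=O(\varsigma\sqrt s\,L^2).
\]
Least squares on the known support has root-mean-square error at least $\varsigma\sqrt s$. In contrast, the noise term of \eqref{eq:old} is at least of order $\varsigma s\sqrt m$, because $C_W\ge m^{-1/2}$ and $\|\varepsilon\|_1$ is of order $\varsigma m$.

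\section{Examples and Limits}\label{sec:ex}

Let $m=4^j$ and $A=[I\ \ F]$, where $F$ is the orthogonal Walsh--Hadamard matrix. This is a tight frame with $\mu=m^{-1/2}$, and $m\le\nu^{-2}\le2m$. Our theorems apply up to $s$ of order $m/\log^4m$. The example shows three limits on any further improvement.

\textbf{An exceptional set is necessary.} Index the coordinates by $\mathbb F_2^{2j}$ and let $V$ be a subspace of dimension $j$. Then $F\mathbf 1_V=\mathbf 1_{V^\perp}$. The distinct $\sqrt m$-sparse vectors $(\mathbf 1_{V^\perp},0)$ and $(0,\mathbf 1_V)$ therefore have the same measurements. No decoder recovers all signals of sparsity $\sqrt m$.

\textbf{The exponent of $\nu$ is optimal.} Let $s>m$, and let $x_S^*$ be uniform on $[-B,B]^S$. For each $S$, the matrix $A(:,S)$ has a non-zero null vector. A decoder recovers at most one point on each line parallel to that vector. By Fubini's theorem, every measurable decoder succeeds with probability zero, even without noise.

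\textbf{Random signs alone do not suffice.} The preceding argument also applies to the fixed set $S$ of size $2\sqrt m$ formed by the supports of the two colliding vectors.

\section{Conclusions}

On typical signals, LISTA-CP converges linearly up to the square of the previously certified sparsity, apart from logarithmic factors. It needs only one base matrix, small changes of step size and geometric thresholds.

The result is asymptotic in nature. Its constants are large, we do not claim that the fourth power of the logarithm is optimal, and we report no experiments. For very small $s$, the contraction factor in \eqref{eq:old} remains better than ours. As in \cite{chen18}, we exhibit good parameters and do not prove that training finds them.

\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\paragraph{Some notation} The largest absolute entry of $M$ is $\|M\|_{\max}$. The norm $\|\cdot\|_S$ satisfies $\|MX\|_S\le\|M\|_S\|X\|_2$. For a vector it equals $\max\{\|v_S\|_2,\|v\|_\infty\}$. In the proofs, $\theta^t$ denotes $2B\rho^{t+1}$ for every integer $t$. From \eqref{eq:const} and \eqref{eq:f}, we have $r\le1/128$, $T\le 2L$, and
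\begin{equation}\label{eq:basic}
|\gamma_i^t-1|\le1.01r\le\rho/31,\qquad \gamma_i^t\le1.01,\qquad \sqrt n\,\rho^T\le\sqrt n\,4^{-T}\le\tfrac12 .
\end{equation}

\section{Proof of Theorem~\ref{th:w}}

We use the uniform case of \cite[Theorem 3]{rs}. Let $H_0\in\R^{n\times n}$ have zero diagonal, and let its rows and columns have Euclidean norm at most $R$. Let $S$ be a uniform $s$-subset and $p=s/n$. Then, for $x\ge2e^2p\|H_0\|_2$,
\begin{equation}\label{eq:rs}
\Prob\big(\|H_0(S,S)\|_2\ge x\big)\le216\,n\exp\Big(-\min\Big\{\frac{x^2}{4e^2pR^2},\ \frac{x}{2\|H_0\|_{\max}}\Big\}\Big).
\end{equation}

\begin{proof}
If $s\le L$, take $W=\widetilde W$. Then $\|H(:,S)\|_S\le s\nu\le\nu\sqrt{sL}$ for every $S$. From now on, assume $s>L$.

\paragraph{Step 1: spectral truncation.}
Let $M=\widetilde W^TA=\sum_j\lambda_ju_jv_j^T$ be a singular value decomposition. Its rows and columns have squared norm at most $1+n\nu^2\le2n\nu^2$. Put
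\[
\Lambda=\nu n\sqrt{L/s},\qquad \Pi=\sum_{\lambda_j>\Lambda}u_ju_j^T,\qquad W=\widetilde W(I-\Pi).
\]
Then $W=\widetilde W$ if $\|M\|_2\le\Lambda$. In all cases, $H=(I-M)+\Pi M$ and $\|H\|_2\le1+\Lambda$. Moreover,
\[
\Pi M=M\sum_{\lambda_j>\Lambda}v_jv_j^T=M\Big(\sum_{\lambda_j>\Lambda}\lambda_j^{-1}v_ju_j^T\Big)M .
\]
The first two expressions show that the columns and rows of $\Pi M$ are no longer than those of $M$. The third gives $\|\Pi M\|_{\max}\le2n\nu^2/\Lambda=2\nu\sqrt{s/L}$. Consequently, $\|H\|_{\max}\le3\nu\sqrt{s/L}$, and the rows and columns of $H$ have norm at most $R=3\nu\sqrt n$.

\paragraph{Step 2: the principal submatrix.}
Let $H_0$ be the off-diagonal part of $H$. Since $p\le\sqrt{s/n}\le\nu\sqrt s$,
\[
p\|H_0\|_2\le2p(1+\Lambda)\le4\nu\sqrt{sL}.
\]
Thus \eqref{eq:rs} applies with $x=90\nu\sqrt{sL}$, and its right side is at most $216ne^{-15L}\le\delta/4$. Restoring the diagonal gives $\|H(S,S)\|_2\le93\nu\sqrt{sL}$ with probability at least $1-\delta/4$.

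\paragraph{Step 3: the rows.}
The variable $Y_j=\frac{L}{9\nu^2s}\sum_{i\in S}H_{ji}^2$ is a sum of numbers in $[0,1]$ sampled without replacement, and $\E Y_j\le L$. Its exponential moment is at most the one for sampling with replacement \cite[Theorem 4]{hoeff}. Hence $\E e^{Y_j}\le e^{(e-1)L}$ and $\Prob(Y_j>4L)\le e^{-2L}$. All rows of $H(:,S)$ therefore have norm at most $6\nu\sqrt s$, except with probability $ne^{-2L}\le\delta/4$. Together with Step 2, this proves \eqref{eq:goodS}.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

We need two lemmas and a result for a fixed support. Write
\[
e^t=x^t-x^*,\qquad u^t=He^t+W^T\varepsilon ,
\]
and consider the property
\[
(\mathrm I_t):\qquad \|e^t\|_\infty\le2\theta^{t-1},\quad\text{and}\quad x_i^t=0\ \text{ whenever }\ |x_i^*|\le\theta^{t-1}/2 .
\]
It implies $\supp(x^t)\subseteq\supp(x^*)$, and $(\mathrm I_0)$ holds because $\theta^{-1}=2B$. At layer $t$, call a coordinate $i$ \emph{inactive} if $|x_i^*|\le\theta^t/2$, \emph{active} if $|x_i^*|\ge2\theta^t$, and \emph{critical} otherwise. These classes depend only on the magnitudes. Since $\rho\le1/4$, each coordinate is critical in at most one layer.

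\begin{lemma}\label{le:layer}
Let $0\le t<K$. If $(\mathrm I_t)$ holds and $\|u^t\|_\infty\le\theta^t/8$, then $(\mathrm I_{t+1})$ holds. Moreover, writing $x_i^*=\xi_ia_i$ with $a_i=|x_i^*|$,
\begin{equation}\label{eq:rec0}
e_i^{t+1}=\begin{cases}
-\xi_ia_i,&i\text{ inactive},\\
\xi_i\big[(\gamma_i^t(a_i+\xi_iu_i^t)-\theta^t)_+-a_i\big],&i\text{ critical},\\
(1-\gamma_i^t)e_i^t+\gamma_i^tu_i^t-\theta^t\xi_i,&i\text{ active}.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
We have $W^T(b-Ax^t)=u^t-e^t$. The argument $z$ of $\eta_{\theta^t}$ in \eqref{eq:cp} therefore satisfies
\[
z_i-x_i^*=(1-\gamma_i^t)e_i^t+\gamma_i^tu_i^t,\qquad
|z_i-x_i^*|\le\Big(\frac2{31}+\frac{1.01}8\Big)\theta^t\le\frac{\theta^t}4 .
\]
Thresholding moves each entry by at most $\theta^t$, so $\|e^{t+1}\|_\infty\le2\theta^t$.

If $i$ is inactive, then $|z_i|<\theta^t$ and $x_i^{t+1}=0$. If $i$ is active, then $\xi_iz_i>\theta^t$ and $x_i^{t+1}=z_i-\theta^t\xi_i$. If $i$ is critical, then $a_i<2\theta^t\le\theta^{t-1}/2$, so $x_i^t=0$. In that case $\xi_iz_i=\gamma_i^t(a_i+\xi_iu_i^t)>0$, which gives the middle line.
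\end{proof}

The next lemma is of a known type. We include a proof along the lines of \cite{bb}.

\begin{lemma}\label{le:ising}
Let $Q$ be symmetric with $\|Q\|_2\le1/4$, and let the sign vector $\chi$ have law proportional to $\exp(\chi^TQ\chi/2)$. Then, for $v\ne0$ and $x>0$,
\[
\Prob(|v^T\chi|>x)\le2\exp\big(-x^2/(4\|v\|_2^2)\big).
\]
\end{lemma}

\begin{proof}
Put $P=(Q+I/4)^{1/2}$, so that $\|P\|_2^2\le1/2$. Replacing $Q$ by $P^2$ does not change the law of $\chi$. For a standard Gaussian vector $z$, we have $\exp(\chi^TP^2\chi/2)=\E_z\exp(\chi^TPz)$. Summing over $\chi$ gives
\[
\E e^{v^T\chi}=\E_{\pi}\prod_i\frac{\cosh((Pz)_i+v_i)}{\cosh((Pz)_i)}
\le e^{\|v\|_2^2/2}\,\E_\pi e^{v^T\tanh(Pz)},
\]
where $\pi\propto e^{-V}$ and $V(z)=\|z\|_2^2/2-\sum_i\log\cosh((Pz)_i)$. The inequality uses $(\log\cosh)''\le1$.

The function $V$ is even and $\nabla^2V\succeq I/2$. By the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{bgl}, every Lipschitz function $\phi$ satisfies $\E_\pi e^{\phi-\E_\pi\phi}\le\exp(\mathrm{Lip}(\phi)^2)$. The function $\phi(z)=v^T\tanh(Pz)$ is odd, and $\mathrm{Lip}(\phi)^2\le\|v\|_2^2/2$. Thus $\E e^{v^T\chi}\le e^{\|v\|_2^2}$ for all $v$. The exponential Markov inequality completes the proof.
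\end{proof}

\begin{proposition}[Fixed support]\label{pr:fixed}
Fix $(S,a,d)$ in Assumption~\ref{as:sign}, and suppose that
\[
\|H(:,S)\|_S\le\rho\beta,\qquad \|W^T\|_S\le\omega .
\]
With probability at least $1-\delta/2$ over the signs and the step sizes, $(\mathrm I_k)$ holds for all integers $0\le k\le K$ and all $\varepsilon'$ with $\|\varepsilon'\|_1\le\sigma$.
\end{proposition}

\begin{proof}
We compare each layer with an auxiliary process that remembers only $T$ layers, and then bound that process.

\paragraph{Step 1: normalized recursion and windows.}
Set
\[
G=H(:,S)/\rho,\qquad N=W^T\diag(d),\qquad w=W^T\varepsilon',\qquad \bar\tau=\omega\tau/\beta .
\]
Then $\|G\|_S\le\beta$, $\|N\|_S\le\beta\bar\tau$ and $\|w\|_\infty\le C_W\sigma$. Also $\bar\tau\le\lambda\le\theta^k$ for $0\le k<K$. Put $x^t=0$ for $t<0$, and define
\[
E^t=e_S^t/\theta^{t-1},\qquad U^t=u^t/\theta^t,\qquad \alpha_i^t=a_i/\theta^t .
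\]
When $x^t$ is supported in $S$, we have $U^t=GE^t+(N\zeta+w)/\theta^t$. For $i\in S$, recursion \eqref{eq:rec0} becomes
\begin{equation}\label{eq:rec}
E_i^{t+1}=\begin{cases}
-\xi_i\alpha_i^t,&i\text{ inactive},\\
\xi_i\big[(\gamma_i^t(\alpha_i^t+\xi_iU_i^t)-1)_+-\alpha_i^t\big],&i\text{ critical},\\
\rho^{-1}(1-\gamma_i^t)E_i^t+\gamma_i^tU_i^t-\xi_i,&i\text{ active}.
\end{cases}
\end{equation}
This also holds for $t<0$, where all coordinates are inactive.

For $0\le k<K$, define \emph{window $k$} as follows. Let $\hat a_i=a_i$ if $a_i\ge\theta^{k+T}$, and $\hat a_i=0$ otherwise. Let $\hat N=N$ if $\bar\tau\ge\theta^{k+T}$, and $\hat N=0$ otherwise. Start from $\hat E^{k-T}=0$ and run \eqref{eq:rec} for $t=k-T,\dots,k-1$, with $\hat a$ in place of $a$ and with
\[
\hat U^t=G\hat E^t+\hat N\zeta/\theta^t .
\]
The deleted magnitudes are inactive throughout the window, so no coordinate changes class. Denote the final vector $\hat U^k$ of window $k$ by $O_k$. The event
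\[
\mathcal G=\{\|O_k\|_\infty\le r\ \text{ for all }0\le k<K\}
\]
does not involve $\varepsilon'$.

\paragraph{Step 2: no false positives on $\mathcal G$.}
By Lemma~\ref{le:layer}, it suffices to prove that $\|U^k\|_\infty\le1/8$ on $\mathcal G$ for $0\le k<K$. Suppose this holds at layers $0,\dots,k-1$. Then $(\mathrm I_t)$ holds for $0\le t\le k$, and \eqref{eq:rec} holds for $t<k$.

Let $\Delta_t=\|E^t-\hat E^t\|_2$ in window $k$. Initially, $\Delta_{k-T}\le2\sqrt n$. By \eqref{eq:basic}, for $t\le k$,
\[
\|a-\hat a\|_2/\theta^t\le\tfrac12,\qquad \|(N-\hat N)\zeta\|_S/\theta^t\le\beta .
\]
Subtracting the two recursions gives, for $k-T\le t<k$,
\[
\Delta_{t+1}\le\frac{\Delta_t}{31}+1.01\Big(\beta\Delta_t+\beta+\frac{\|w_S\|_2}{\theta^t}\Big)+\frac12
\le\frac{\Delta_t}4+\frac34+\frac{3\rho\|w_S\|_2}{2\theta^k}.
\]
Iterating $T$ times and using \eqref{eq:basic}, we get $\Delta_k\le2+2\rho\|w_S\|_2/\theta^k$. Hence, by \eqref{eq:lambda},
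\[
\|U^k\|_\infty\le\|O_k\|_\infty+\beta\Delta_k+\beta+\frac{\|w\|_\infty}{\theta^k}
\le r+3\beta+\frac{(1+2\rho\beta\sqrt s)C_W\sigma}{\theta^k}
\le r+3\beta+\frac1{16}\le\frac18 .
\]
This closes the induction. It remains to prove $\Prob(\mathcal G)\ge1-\delta/2$.

\paragraph{Step 3: freezing the nonlinearities.}
Fix a window $k$ and a time $q\in\{k-T,\dots,k\}$. Let $\mathcal B$ be the event
\[
\|\hat U^t\|_\infty\le r\quad(k-T\le t<q),\qquad \|\hat U^q\|_\infty>r .
\]
Let $\mathcal C$ be the deterministic set of coordinates $i$ that are critical at some layer $t_i\in[k-T,q)$. Write $\alpha_i=\alpha_i^{t_i}\in(1/2,2)$. The window has $T$ layers, so all of its step sizes are independent. Condition on all of them except $\gamma_i^{t_i}$, $i\in\mathcal C$.

On $\mathcal B$, the signed pre-activations
\begin{equation}\label{eq:y}
y_i=\gamma_i^{t_i}\big(\alpha_i+\xi_i\hat U_i^{t_i}\big),\qquad i\in\mathcal C,
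\end{equation}
lie in $I_i=[\alpha_i-4r,\alpha_i+4r]$, by \eqref{eq:basic}. Every point of $I_i$ exceeds $1/3$. Put $\mathcal I=\prod_{i\in\mathcal C}I_i$. If $\mathcal C$ is empty, we regard $\mathcal I$ as one point of mass one.

For an arbitrary fixed $y\in\mathcal I$, define the \emph{frozen} process up to time $q$ by replacing the critical line of the window recursion by $\xi_i[(y_i-1)_+-\alpha_i]$. This process is linear in $\chi=(\xi,\zeta)$. Write its two components as $X_t(y)\chi$ and $R_t(y)\chi$, so that
\[
R_t=GX_t+[\,0\ \ \hat N\,]/\theta^t .
\]
Both matrices depend only on those $y_j$ with $t_j<t$. In each of the three cases of the recursion, the explicit coefficient of $\xi_i$ is at most $2$ in absolute value. Therefore
\[
\|X_{t+1}\|_2\le2+\tfrac1{31}\|X_t\|_2+1.01\big(\beta\|X_t\|_2+\beta\big).
\]
Since $X_{k-T}=0$, induction gives
\begin{equation}\label{eq:R}
\|X_t(y)\|_2\le3,\qquad \|R_t(y)\|_S\le4\beta .
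\end{equation}

Let $J(y)$ be the matrix whose row $i\in\mathcal C$ is row $i$ of $R_{t_i}(y)$. Grouping its rows by $t_i$ gives at most $T$ blocks, each of norm at most $4\beta$. Thus
\begin{equation}\label{eq:J}
\|J(y)\|_2\le4\beta\sqrt T\le2\cdot10^{-4}\,r/L .
\end{equation}

\paragraph{Step 4: change of variables.}
Fix $\chi$ and set $v_i(y,\chi)=\xi_i(J(y)\chi)_i$. Consider the Lipschitz map $\Psi$ on $\mathcal I$ given by
\[
\Psi_i(y)=\frac{\alpha_i+v_i(y,\chi)}{y_i}.
\]
When the coordinates are ordered by $t_i$, its Jacobian matrix is triangular, with diagonal entries $-\Psi_i(y)/y_i$.

On $\mathcal B$, the window agrees up to time $q$ with the frozen process for the vector \eqref{eq:y}. Hence $(1/\gamma_i^{t_i})_{i\in\mathcal C}$ lies in the image under $\Psi$ of
\[
\big\{y\in\mathcal I:\ \|R_q(y)\chi\|_\infty>r,\ \ \Psi(y)\in[1-r,1+r]^{\mathcal C}\big\}.
\]
On this set, \eqref{eq:f} gives $f(\Psi_i)\Psi_i/y_i=p_i(y_i,v_i)$, where
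\[
p_i(y_i,v)=\frac1{Zy_i}\exp\Big(-\frac{(\alpha_i+v-y_i)^2}{2\kappa^2y_i^2}\Big),\qquad y_i\in I_i,\ v\in\R .
\]
Put $\Phi(y,\chi)=\prod_{i\in\mathcal C}p_i(y_i,v_i(y,\chi))$. We apply the area formula, drop the constraint on $\Psi(y)$, and average over the uniform signs. This yields
\begin{equation}\label{eq:cov}
\Prob(\mathcal B)\le\int_{\mathcal I}\E_\chi\Big[\mathbf 1\{\|R_q(y)\chi\|_\infty>r\}\,\Phi(y,\chi)\Big]\,dy .
\end{equation}

We next bound the total mass of $\Phi$. Since $\kappa\le r$, we have $Z\ge2\kappa e^{-1/2}/(1+r)\ge\kappa$. Fix any $v\in\R$. The points $y_i\in I_i$ for which $g=(\alpha_i+v)/y_i$ lies in $[1-r,1+r]$ contribute at most $\int f=1$ to $\int_{I_i}p_i(y_i,v)\,dy_i$, by substitution. At all other points, $p_i\le3e^{-8L}/\kappa$. Therefore
\[
\int_{I_i}p_i(y_i,v)\,dy_i\le1+96\sqrt L\,e^{-8L}\le1+\frac1n .
\]
Recall that $v_i$ depends only on those $y_j$ with $t_j<t_i$. Integrating in decreasing order of $t_i$, we obtain, for every $\chi$,
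\begin{equation}\label{eq:mass}
\int_{\mathcal I}\Phi(y,\chi)\,dy\le(1+1/n)^n\le e .
\end{equation}

\paragraph{Step 5: the Ising bound.}
Now fix $y\in\mathcal I$. Let $Y=\diag(1/(\kappa y_i))$, and define the matrix $D$ by $(D\chi)_i=(\alpha_i-y_i)\xi_i$ for $i\in\mathcal C$. Since $\xi_i^2=1$, as a function of $\chi$,
\[
\Phi(y,\chi)\ \propto\ \exp\Big(-\tfrac12\|Y(D+J)\chi\|_2^2\Big).
\]
The term $\|YD\chi\|_2^2$ is the same for all sign vectors. Thus $\Phi(y,\chi)\propto\exp(\chi^TQ\chi/2)$, where
\[
Q=-\big(D^TY^2J+J^TY^2D+J^TY^2J\big).
\]
We have $\|D\|_2\le4r$ and $\|Y\|_2^2\le9/\kappa^2=144L/r^2$. With \eqref{eq:J}, this gives
\[
\|Q\|_2\le\frac{144L}{r^2}\big(8r\|J\|_2+\|J\|_2^2\big)\le144\,\big(16\cdot10^{-4}+4\cdot10^{-8}\big)<\frac14 .
\]
By \eqref{eq:R}, each of the $n$ rows of $R_q(y)$ has norm at most $4\beta$. Lemma~\ref{le:ising} therefore bounds the integrand in \eqref{eq:cov} by
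\[
2n\exp\Big(-\frac{r^2}{64\beta^2}\Big)\,\E_\chi\Phi(y,\chi).
\]
From \eqref{eq:const}, $r^2/(64\beta^2)\ge10^7L^3\ge20L$. Using \eqref{eq:mass}, we conclude that $\Prob(\mathcal B)\le6ne^{-20L}$. This bound is uniform in the step sizes on which we conditioned. Summing over the $T+1\le2T$ values of $q$ gives
\begin{equation}\label{eq:one}
\Prob(\|O_k\|_\infty>r)\le12\,nT\,e^{-20L}.
\end{equation}

\paragraph{Step 6: all layers at once.}
There may be infinitely many windows, but only finitely many of the random vectors $O_k$ are distinct. Call $k$ \emph{exceptional} if
\[
\theta^{k+T}\le z<2\theta^{k-T}\qquad\text{for some }z\in\{a_i:i\in S\}\cup\{\bar\tau\}.
\]
Each $z$ accounts for at most $2T+1$ values of $k$.

Suppose that $0\le k<K$ is not exceptional. Then $\hat N=0$, because $\bar\tau\le\theta^k$. Also, every $i\in S$ either has $\hat a_i=0$ or is active throughout the window. By \eqref{eq:rec} and periodicity, $O_k$, as a function of the signs and step sizes, is then determined by the active set and by $k\bmod T$. The active set is an upper level set of $a$, so it has at most $s+1$ possible values.

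Altogether, there are at most $(s+1)(3T+1)\le8nT$ distinct random vectors $O_k$. Since $nT\le e^{2L}$, inequality \eqref{eq:one} gives
\[
\Prob(\mathcal G^c)\le96\,n^2T^2e^{-20L}\le96\,e^{-16L}\le e^{-L}\le\delta/2 .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}}
\begin{proof}
Apply Theorem~\ref{th:w} to a minimizer $\widetilde W$ of \eqref{eq:mu}. Condition \eqref{eq:cond} gives
\[
100\,\nu\sqrt{sL}\le10^{-6}\rho^2L^{-3/2}=\rho\beta .
\]
Also $\|W^T\|_S\le\|W\|_2$ for every $S$. The hypotheses of Proposition~\ref{pr:fixed} thus hold with probability at least $1-\delta/2$.

Draw the step sizes independently of $(S,a,d,\xi,\zeta)$, and apply the proposition conditionally on $(S,a,d)$. With joint probability at least $1-\delta$, property $(\mathrm I_k)$ holds for all integers $0\le k\le K$ and all admissible $\varepsilon'$. By Fubini's theorem, some fixed choice of step sizes achieves at least this probability.

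On this event, for $k\le K$, there are no false positives and $\|e^k\|_\infty\le2\theta^{k-1}=4B\rho^k$. If $K$ is finite and $k>K$, then $x^k=x^K$, and $4B\rho^K<2\lambda/\rho$ by \eqref{eq:lambda}. This proves \eqref{eq:main}. Since $e^k$ has at most $s$ non-zero entries, \eqref{eq:l2} follows.
\end{proof}

\section{Proof of Theorem~\ref{th:frame}}

\begin{proof}
We prove the two claims in turn.

\paragraph{Step 1: random signals.}
For a tight frame, $n^2/m=\|A^TA\|_F^2\le n+n^2\mu^2$. Condition \eqref{eq:cond} implies $\nu\sqrt s\le1/2$. Hence
\[
\|A^TA\|_2=n/m\le1+n\mu^2\le2n\nu^2\le\nu n\sqrt{L/s},
\]
and Theorem~\ref{th:w} applies with $W=\widetilde W=A$. On the event \eqref{eq:goodS}, we have $\|A(:,S)\|_2^2\le1+\rho\beta$. The columns of $A$ have unit norm, so $\|A^T\|_S\le2$. The proof of Theorem~\ref{th:main} now applies with $\omega=2$.

\paragraph{Step 2: all sufficiently sparse signals.}
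Let $\|x^*\|_0\le\rho/(32\mu)$, $\|x^*\|_\infty\le B$ and $\|\varepsilon\|_1\le\sigma$. Here $\|H\|_{\max}=\mu$. If $(\mathrm I_t)$ holds and $t<K$, then $e^t$ is supported in $\supp(x^*)$, and
\[
\|u^t\|_\infty\le\mu\,\|x^*\|_0\cdot2\theta^{t-1}+C_W\sigma\le\frac{\theta^t}{16}+\frac{\lambda}{16}\le\frac{\theta^t}8 .
\]
Lemma~\ref{le:layer} is deterministic, so it gives $(\mathrm I_{t+1})$ for every admissible choice of step sizes. Thus $(\mathrm I_k)$ holds for all integers $0\le k\le K$, and \eqref{eq:main} follows as before.
\end{proof}

\end{document}
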